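\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bo}{\beta^{o}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{No Loss Function Lets a Convex Penalty Match Tuning Free OMP at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
At high SNR, tuning free orthogonal matching pursuit (TF-OMP) finds the support of a sparse vector and estimates it as accurately as an oracle, knowing neither the sparsity $k_0$ nor the noise variance $\sigma^2$. Competitors such as square root LASSO and SPICE keep a convex penalty and replace the squared error by another loss. We prove that no loss, convex or not, carries both guarantees over to any convex penalty. Even with $k_0$ and $\sigma^2$ known, support recovery among $p$ columns forces such an estimator, on some signals, to stay about $\sigma\sqrt{2\log(p-k_0)}$ per coefficient away from the oracle estimate. This holds for every normalised design in which any $k_0$ columns are independent. On incoherent designs the squared error is then $(2-o(1))\log p$ times that of TF-OMP, and square root LASSO attains the constant $2$. When $k_0$ is unknown, high SNR consistency makes the worst case ratio infinite. Two constructions show that the obstruction lies in combining the guarantees. A tuning free convex program can be high SNR consistent, under a weaker condition than the one used for TF-OMP. For the identity design, allowing a single false discovery lets a convex penalty reach mean squared error $(k_0+1+o(1))\sigma^2$.
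\end{abstract}

\section{Introduction}
We observe $y=X\beta+w$, where the known matrix $X\in\R^{n\times p}$ has unit norm columns and $w\sim\mathcal N(0,\sigma^2I_n)$. The unknown vector $\beta$ has support $\I$ of size $k_0$. High SNR means that $\sigma\to0$ with $X$ and $\beta$ fixed. As in \cite{tfomp}, an estimator $\hat\beta$ faces two tasks.

P1). Make the mean squared error $MSE=\EE\|\hat\beta-\beta\|_2^2$ small. The benchmark is the oracle estimate $\bo$, the least squares fit on the columns in $\I$.

P2). Make the probability $PE$ of a wrong support small. The estimator is high SNR consistent (HSC) at $\beta$ if $PE\to0$ as $\sigma\to0$.

The TF-OMP algorithm of Kallummil and Kalyani \cite{tfomp} settles both tasks at high SNR. Under the exact recovery condition its output equals $\bo$ with probability tending to one, although it is given neither $k_0$ nor $\sigma^2$. We ask how far these guarantees can be extended beyond greedy algorithms.

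\subsection{Tuning free recovery with convex penalties.}
The other main route to tuning free recovery keeps the $l_1$ penalty of LASSO and changes the loss. Square root LASSO \cite{sqlasso} uses the $l_2$ norm of the residual. SPICE \cite{spice} is equivalent to a weighted $l_1$ penalty with an $l_1$ or $l_2$ norm loss \cite{spicenote}. Rank LASSO \cite{rank} uses a rank based loss, and TREX \cite{trex} uses a nonconvex one. It is observed in \cite{tfomp} that the high SNR behaviour of $PE$ for square root LASSO had not been reported, and the experiments there apply a separate debiasing step to LASSO and SPICE.

A change of loss can thus remove the need to know $\sigma^2$. Could a better loss, perhaps with a better convex penalty, also deliver what TF-OMP delivers? The lower bounds on penalized estimators reviewed in Section II do not decide this, since they fix the squared error loss.

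\subsection{Contribution of this article.}
We answer the question for all lower semicontinuous losses and all finite convex penalties together. Neither function has to be separable, symmetric or smooth, and both may be tailored to $X$ and $\sigma$.

Theorem \ref{thm:known} shows that solving P2 costs a bias of about $\sigma\sqrt{2\log(p-k_0)}$ per coefficient, even if $k_0$ is known. Corollary \ref{cor:sharp} shows that the constant is exact. Theorem \ref{thm:unknown} gives a tradeoff between bias and error floor when $k_0$ can take two consecutive values. It implies that an HSC estimator of this type has unbounded worst case $MSE/\sigma^2$. To our knowledge these are the first such bounds that hold uniformly over the loss.

In the other direction, Theorem \ref{thm:hsc} constructs a tuning free convex program that is HSC at the signals with $k_0<n$ that basis pursuit identifies. Theorem \ref{thm:one} shows that the bias bound collapses if one false discovery is tolerated.

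\subsection{Notations used.}
For $S\subseteq[p]=\{1,\dots,p\}$, $X_S$ is the corresponding submatrix, $X_S^\dagger$ its pseudo inverse, $U_S$ its column space and $G_S=X_S^TX_S$. The projections onto $U_S$ and $U_S^\perp$ are $P_S$ and $P_S^\perp$. Vectors in $\R^S$ are padded with zeros when needed, so $\bo=X_\I^\dagger y$. The coherence is $\mu=\max_{i\ne j}|X_i^TX_j|$. We write $Q(t)=\PP(Z>t)$ for $Z\sim\mathcal N(0,1)$. The symbol $\varphi_\sigma$ denotes the centred Gaussian density with variance $\sigma^2$ per dimension, on the subspace containing its argument.

\subsection{Organization of this article.}
Section II reviews earlier work. Section III proves a packing inequality, and Section IV derives the lower bounds from it. Section V contains the two constructions.

\section{TF-OMP and Convex Penalties: Prior Art}
\subsection{The guarantees of TF-OMP.}
Let $r^{(k)}$ be the residual after $k$ steps of OMP and $t(k)=\|r^{(k)}\|_2/\|r^{(k-1)}\|_2$. TF-OMP returns the iterate that minimizes $t(k)$ over $1\le k<k_{max}=\lfloor n/2\rfloor$. Later variants appear in \cite{rrt,rrm}. The exact recovery condition (ERC) asks that $X_\I$ have full column rank and that $erc=\max_{j\notin\I}\|X_\I^\dagger X_j\|_1<1$. The next lemma is Theorem 2 of \cite{tfomp} together with its consequence for P1.

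\begin{lemma}\label{lem:tf}
Suppose that $X$ has rank $n$, ERC holds and $1\le k_0<k_{max}$. As $\sigma\to0$, TF-OMP satisfies $\PP(\hat\beta=\bo)\to1$ and $MSE/\sigma^2\to\tr G_\I^{-1}$.
\end{lemma}
\begin{proof}
By \cite{caiwang} and \cite[Section IV-B]{tfomp}, there are $\epsilon_0,C>0$ with the following property. If $\|w\|_2\le\epsilon_0$, the first $k_0$ selections form $\I$, $t(k_0)\le C\|w\|_2$, and $t(k_0)<t(k)$ for $k<k_0$. The later residuals are then projections of $w$, so the later ratios depend only on $w/\sigma$. They are almost surely positive, because $w$ almost surely lies in no span of fewer than $n$ columns. Hence $k_0$ is chosen with probability tending to one.

If $\|w\|_2\le\epsilon_0$, the selected set contains $\I$ and the error is $O(\|w\|_2)$. Otherwise the error is $O(1+\|w\|_2)$, which is again $O(\|w\|_2)$. Dominated convergence gives the second claim.
\end{proof}

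\subsection{Estimators with a convex penalty.}
{\bf Definition 1:-} A \emph{convex penalty estimator} (CPE) is a measurable selection $\hat\beta$ from
\begin{equation}\label{cpe}
\mathcal M(y)=\argmin_{b\in\R^p}F(y,b),\qquad F(y,b)=f(y-Xb)+g(b),
\end{equation}
taking any value when $\mathcal M(y)$ is empty. Here $f:\R^n\to(-\infty,+\infty]$ is lower semicontinuous and $g:\R^p\to\R$ is convex. They may depend on $X$, $\sigma$ and any given sparsity level, but not on $y$. The CPE is \emph{tuning free} if they depend on $X$ alone. It \emph{recovers} $S$ if $\mathcal M(y)$ is nonempty and all its elements have support $S$, and $PE$ is the probability that it does not recover $\I$.

The condition on all minimizers is needed, since otherwise $f=g=0$ with TF-OMP as a tie breaking rule would qualify. The class contains every estimator of Section I-A, as well as LASSO, the Dantzig selector and basis pursuit denoising.

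The conflict between selection and bias is classical for LASSO \cite{fanli,zou}, and the tuning that makes LASSO HSC for known $\sigma$ is studied in \cite{hsc}. The closest lower bounds are those of Bellec \cite{bellec}. He identifies a large signal bias for least squares with a seminorm penalty and analyses it sharply for LASSO. He also treats data driven tuning, which we do not. Barriers for least squares with arbitrary convex penalties are known for Gaussian designs \cite{celentano}; see also \cite{tan} for rotationally invariant designs. Least squares with separable penalties is treated on specially built designs in \cite{zwj}. For a given convex loss and penalty, \cite{tah} computes the asymptotic error on Gaussian designs. Theorem \ref{thm:one} shows that general losses behave differently from least squares: a logarithmic lower bound on the MSE alone is false for them.

To show sharpness we use the following instance of the primal dual witness argument \cite{wainwright}.

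\begin{lemma}\label{lem:sq}
Let $G_\I$ be invertible, $a=\sign(\beta_\I)$, $\lambda>0$, $\lambda^2a^TG_\I^{-1}a<1$ and $P_\I^\perp w\neq0$. Put
\[
\Lambda=\frac{\lambda\|P_\I^\perp w\|_2}{\sqrt{1-\lambda^2a^TG_\I^{-1}a}},\qquad b=\bo-\Lambda G_\I^{-1}a,\qquad r=P_\I^\perp w+\Lambda X_\I G_\I^{-1}a .
\]
If $\sign(b_\I)=a$ and $|X_j^Tr|<\Lambda$ for all $j\notin\I$, then $b$ is the unique minimizer of $\|y-Xb\|_2+\lambda\|b\|_1$.
\end{lemma}
\begin{proof}
We have $r=y-Xb$, $\lambda\|r\|_2=\Lambda$ and $X_\I^Tr=\Lambda a$. So the objective at any $b'$ is at least $r^Ty/\|r\|_2$, with equality at $b$. Equality forces $b'$ to vanish off $\I$ and $y-Xb'$ to be a multiple of $r$. Applying $P_\I^\perp$ shows that the multiple is one.
\end{proof}

\section{A Packing Inequality for Convex Penalties}
Write an observation as fit plus residual, $y=Xb+r$, and magnify the residual to obtain $Xb+Lr$ with $L>1$. We show that observations with different recovered supports are sent to different points, and that the map expands volume. With $L$ of order $1/\sigma$, success at high SNR then yields disjoint decision regions for a problem at low SNR, where the support cannot be found reliably.

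Convexity enters through one exchange. Let $y=Xb+r$ and $y'=Xb'+r'$ satisfy $Xb+Lr=Xb'+Lr'$, and put $d=(b'-b)/L$. Then $Xd=r-r'$. Thus $b+d$ has residual $r'$ at $y$, and $b'-d$ has residual $r$ at $y'$. Convexity gives $g(b+d)+g(b'-d)\le g(b)+g(b')$. The two loss terms only change places, so
\begin{equation}\label{exchange}
F(y,b+d)+F(y',b'-d)\le F(y,b)+F(y',b').
\end{equation}

\begin{lemma}\label{lem:pack}
Fix a CPE and $L>1$. Let $\mathcal F$ be a family of distinct sets $S$ with $1\le|S|<n$ and $X_S$ of full column rank. For each $S$, let $R_S\subset\R^S$ be nonempty and compact, and let $\Phi_S$ be a continuous probability density on $\R^n$. Define
\begin{align*}
A_S&=\{y:\ \text{the CPE recovers $S$, and } X_S^\dagger y-\rho\in\mathcal M(y)\text{ for some }\rho\in R_S\},\\
E_S(y,\rho)&=P_Sy+(L-1)X_S\rho+LP_S^\perp y .
\end{align*}
Then
\begin{equation}\label{pack}
\sum_{S\in\mathcal F}L^{\,n-|S|}\int_{A_S}\min_{\rho\in R_S}\Phi_S\big(E_S(y,\rho)\big)\,dy\ \le\ \int_{\R^n}\max_{S\in\mathcal F}\Phi_S(x)\,dx .
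\end{equation}
\end{lemma}

Note that $E_S(y,\rho)=Xb+Lr$ for $b=X_S^\dagger y-\rho$ and $r=y-Xb$. The proof adapts two ideas from optimal transport: the injectivity of McCann's displacement interpolation \cite{mccann}, and the approximation by piecewise translations used by Santambrogio \cite{santambrogio}.

\begin{proof}
\emph{Step 1: reduction to compact sets.} Let $V(y)=\inf_bF(y,b)$. The minimum of $F(y,\cdot)$ over a compact set is lower semicontinuous in $y$, and so is $\min_{\rho\in R_S}F(y,X_S^\dagger y-\rho)$. Both $\R^p$ and the set of vectors with support different from $S$ are countable unions of compact sets. Hence $V$ and $A_S$ are Borel. Also $V$ is finite on $A_S$, since it is attained there and $V(y)=+\infty$ would make every $b$ a minimizer.

By Lusin's theorem and monotone convergence, it suffices to prove (\ref{pack}) with each $A_S$ replaced by a compact subset $C_S$ on which $V$ is continuous. Let $\mathcal E_S$ be the image under $E_S$ of the compact set
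\[
\{(y,\rho)\in C_S\times R_S:\ F(y,X_S^\dagger y-\rho)\le V(y)\}.
\]

\emph{Step 2: the sets $\mathcal E_S$ are disjoint.} Suppose that $\mathcal E_S$ meets $\mathcal E_{S'}$ with $S\neq S'$. We may assume that some $j$ lies in $S'\setminus S$. A common point gives minimizers $b$ at $y\in C_S$ and $b'$ at $y'\in C_{S'}$ to which (\ref{exchange}) applies. The right side of (\ref{exchange}) is $V(y)+V(y')$, so $b+d\in\mathcal M(y)$. But $(b+d)_j=b'_j/L\ne0$, which contradicts the recovery of $S$ at $y$.

\emph{Step 3: volume does not shrink parallel to $U_S$.} Fix $S$ and $u\in U_S^\perp$ such that $C^u=\{v\in U_S:v+u\in C_S\}$ is nonempty. On $C^u\times R_S$ put
\[
h(v,\rho)=f(u+X_S\rho)+g(X_S^\dagger v-\rho),
\]
so that $\min_{\rho\in R_S}h(v,\rho)=V(v+u)$. The second term of $h$ is Lipschitz in $v$, with a constant $K$ independent of $\rho$.

Choose a finite $\delta$-net $v_1,\dots,v_m$ of $C^u$, and a minimizer $\rho_i\in R_S$ of $h(v_i,\cdot)$ for each $i$. Let $i(v)$ be the smallest index minimizing $h(v,\rho_i)$. Comparison with a net point within $\delta$ of $v$ gives
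\begin{equation}\label{near}
h(v,\rho_{i(v)})\le V(v+u)+2K\delta .
\end{equation}
We claim that $T(v)=v+(L-1)X_S\rho_{i(v)}$ is injective on $C^u$. Suppose that $T(v)=T(v')$, with $i=i(v)$ and $i'=i(v')$. Then (\ref{exchange}) applies with $d=\rho_i-\rho_{i'}$ and reads
\[
h(v,\rho_{i'})+h(v',\rho_i)\le h(v,\rho_i)+h(v',\rho_{i'}).
\]
So $i'$ is also a minimizing index at $v$, and $i$ is one at $v'$. The smallest index rule gives $i=i'$, and hence $v=v'$.

An injective map made of finitely many translations preserves volume. With $\psi(y)=\min_{\rho\in R_S}\Phi_S(E_S(y,\rho))$ we obtain
\[
\int_{C^u}\psi(v+u)\,dv\le\int_{C^u}\Phi_S(T(v)+Lu)\,dv=\int_{T(C^u)}\Phi_S(x+Lu)\,dx .
\]
By (\ref{near}), $T(C^u)$ lies in the image of the compact set $\{(v,\rho):h(v,\rho)\le V(v+u)+2K\delta\}$ under $(v,\rho)\mapsto v+(L-1)X_S\rho$. As $\delta\downarrow0$, these compact images decrease to $\{x\in U_S:x+Lu\in\mathcal E_S\}$. Therefore
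\[
\int_{C^u}\psi(v+u)\,dv\le\int_{U_S}(\mathbf 1_{\mathcal E_S}\Phi_S)(x+Lu)\,dx .
\]

\emph{Step 4: summation.} Integrating over $u$ and substituting $u'=Lu$ gives $L^{n-|S|}\int_{C_S}\psi\le\int_{\mathcal E_S}\Phi_S$. Sum over $S$ and use Step 2.
\end{proof}

The next lemma converts the integrals in (\ref{pack}) into statements about fixed signals. Here and in the proofs of Section IV, $\sigma$ tends to zero along an arbitrary fixed sequence.

\begin{lemma}\label{lem:fatou}
Let $U$ be a subspace of $\R^n$, let $\omega\ge0$ be integrable on $U$, and let $A^\sigma$ be Borel sets. Then
\[
\liminf_{\sigma\to0}\int_U\int_{U^\perp}\omega(v)\varphi_\sigma(u)\mathbf 1_{A^\sigma}(v+u)\,du\,dv\ \ge\ \int_U\omega(v)\liminf_{\sigma\to0}\PP(v+w\in A^\sigma)\,dv .
\]
\end{lemma}
\begin{proof}
Replace $\omega$ on the left by its convolution with $\varphi_\sigma$ on $U$. This changes the double integral by at most $\|\omega-\omega*\varphi_\sigma\|_{L^1}\to0$ and turns it into $\int_U\omega(v)\PP(v+w\in A^\sigma)\,dv$. Now apply Fatou's lemma.
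\end{proof}

\section{Analysis of Convex Penalty Estimators}
Throughout this section $N=p-k+1$.

\subsection{Known sparsity and known noise variance.}
\begin{thm}\label{thm:known}
Let $1\le k<\min(n,p)$, and suppose that any $k$ columns of $X$ are linearly independent. Let $q=Q^{-1}(1/N)$ and $0\le\theta<q$. For every CPE there is a signal $\beta$ with exactly $k$ nonzero entries such that
\begin{equation}\label{main}
\liminf_{\sigma\to0}\ \PP\big(\text{the CPE recovers }\I\ \text{ and }\ \|\hat\beta-\bo\|_1\le k\theta\sigma\big)\ \le\ e^{-(q-\theta)^2/2}.
\end{equation}
\end{thm}
\begin{proof}
Put $\ell=q-\theta$, and consider an auxiliary problem with unit noise. Draw $S$ uniformly among the $k$-subsets of $[p]$. Draw $\xi\in\R^S$ with independent entries of density proportional to $e^{-\ell|t|/k}$, and observe $X_S\xi+z$ with $z\sim\mathcal N(0,I_n)$. Let $\Phi_S$ be the density of this observation given $S$. The best possible probability of identifying $S$ is
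\[
P^*=\binom pk^{-1}\int\max_S\Phi_S .
\]

We first compare the CPE with $P^*$. For $v\in U_S$ and $u\in U_S^\perp$ we have $\Phi_S(v+u)=\pi_S(v)\varphi_1(u)$, where $\pi_S$ is the density of $X_S\xi+P_Sz$. A shift by $\Delta$ multiplies the density of $\xi$ by at least $e^{-\ell\|\Delta\|_1/k}$, and convolution preserves this bound. Hence
\[
\pi_S(v+X_S\Delta)\ge e^{-\ell\|\Delta\|_1/k}\,\pi_S(v).
\]
Take $L=1/\sigma$ and $R_S=\{\rho:\|\rho\|_1\le k\theta\sigma\}$ in Lemma \ref{lem:pack}. For $\rho\in R_S$ we have $\|(L-1)\rho\|_1\le k\theta$, and so
\[
L^{n-k}\,\Phi_S\big(E_S(v+u,\rho)\big)\ge e^{-\ell\theta}\,\pi_S(v)\,\varphi_\sigma(u).
\]
Lemmas \ref{lem:pack} and \ref{lem:fatou} now give
\begin{equation}\label{avg}
\binom pk^{-1}\sum_S\int_{U_S}\pi_S(v)\liminf_{\sigma\to0}\PP(v+w\in A_S)\,dv\ \le\ e^{\ell\theta}P^* .
\end{equation}

We next bound $P^*$ by the usual hypothesis testing converse (cf.\ \cite{ppv}). Let $\alpha$ be the entry of $\xi$ of smallest magnitude and $j^*$ its position. Reveal $\alpha$, together with the positions and values of the other entries. Then $j^*$ is uniform on $N$ candidates and must be found from $\alpha X_{j^*}+z$. Let $D_j$ be the disjoint decision regions, and put $c=e^{|\alpha|q-\alpha^2/2}$.

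By the Neyman--Pearson lemma, $\PP(\alpha X_j+z\in D)-c\,\PP(z\in D)$ is largest for the half space $D=\{x:\sign(\alpha)X_j^Tx\ge q\}$. Since $Q(q)=1/N$,
\[
\PP(\alpha X_j+z\in D_j)\le Q(q-|\alpha|)+c\big(\PP(z\in D_j)-1/N\big).
\]
The last term has nonpositive average over the $N$ candidates. The variable $|\alpha|$ is exponential with rate $\ell$. With $Z\sim\mathcal N(0,1)$ independent of $\alpha$, it follows that
\[
P^*\le\PP(|\alpha|\ge q-Z)\le\EE\,e^{-\ell(q-Z)}=e^{-\ell q+\ell^2/2}.
\]
The right side of (\ref{avg}) is therefore at most $e^{-\ell^2/2}$. The left side is an average over signals $v=X\beta$ that almost surely have support exactly $S$. The event in (\ref{main}) implies $y\in A_\I$, so one of these signals satisfies (\ref{main}).
\end{proof}

Since $q^2\sim2\log N$ as $N\to\infty$, the theorem locates the best squared error that is compatible with support recovery.

\begin{cor}\label{cor:sharp}
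Consider a sequence of problems with $X$ of rank $n$, $k\mu\to0$ and $k\log p=o(n)$. For fixed $c>0$ define
\[
\Pi(c)=\inf_{\beta:\,|\I|=k}\ \liminf_{\sigma\to0}\ \PP\big(\text{the estimator recovers }\I\text{ and }\|\hat\beta-\beta\|_2^2\le c\,k\sigma^2\log p\big).
\]
a). If $c<2$, then $\Pi(c)\to0$ for every sequence of CPEs.\\
b). If $c>2$, then $\Pi(c)\to1$ for square root LASSO with $\lambda=(1+\delta)\sqrt{2\log(p)/n}$, where $\delta>0$ and $2(1+\delta)^2<c$.\\
c). TF-OMP is eventually HSC at every such $\beta$, with $\lim_{\sigma\to0}MSE/\sigma^2=(1+o(1))k$.
\end{cor}
\begin{proof}
Uniformly over supports, $G_\I^{-1}$ differs from the identity by $o(1)$ in the maximum row sum norm. Thus $\tr G_\I^{-1}=(1+o(1))k$ and $erc=o(1)$, and Lemma \ref{lem:tf} gives c). By Markov's inequality, $\|\bo-\beta\|_2\le\sigma\sqrt{kq}$ except with probability $O(1/q)$.

For a), this event and the event defining $\Pi(c)$ together imply $\|\hat\beta-\bo\|_1\le k\theta\sigma$ with $\theta=\sqrt{c\log p}+\sqrt q$. Since $q-\theta\to\infty$, Theorem \ref{thm:known} gives the claim.

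For b), use Lemma \ref{lem:sq}, where now $\lambda^2a^TG_\I^{-1}a=o(1)$. With probability $1-o(1)$, uniformly in $\beta$ and $\sigma$,
\[
\Lambda=(1+\delta+o(1))\,\sigma\sqrt{2\log p},\qquad \max_j|X_j^TP_\I^\perp w|\le(1+\delta/2)\,\sigma\sqrt{2\log p}.
\]
Also $|X_j^TX_\I G_\I^{-1}a|\le erc=o(1)$ for $j\notin\I$, and the signs of $b$ are correct once $\sigma$ is small. So the lemma applies, and $\|\hat\beta-\beta\|_2\le(1+o(1))\sqrt k\,\Lambda+\sigma\sqrt{kq}$.
\end{proof}

\begin{remark}
The corollary covers the identity--Hadamard design of \cite{tfomp} whenever $k=o(\sqrt n)$. On that design, square root LASSO is optimal to first order among all CPEs in the above sense, and TF-OMP improves on its squared error by a factor of $(2+o(1))\log p$.
\end{remark}
\begin{remark}\label{rem:subset}
The unfavourable signals are not exceptional. Inequality (\ref{avg}) is an average under a distribution that does not depend on the estimator. The proof is also unchanged if the supports are confined to $p'$ specified columns, with $N=p'-k+1$.
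\end{remark}

\subsection{Unknown sparsity.}
If the same program must handle two consecutive sparsity levels, the bias has to grow without bound as the error floor is lowered.

\begin{thm}\label{thm:unknown}
Let $2\le k<\min(n,p)$ and $|S_0|=k-1$. For $j\notin S_0$ put $S_j=S_0\cup\{j\}$, and suppose that each $X_{S_j}$ has full column rank. Let a CPE satisfy the following conditions.\\
{\bf A1):-} For every $\beta$ with support $S_0$, $\limsup_{\sigma\to0}PE\le\epsilon$, and $\|\hat\beta-\bo\|_2/\sigma$ is bounded in probability as $\sigma\to0$.\\
{\bf A2):-} For every $j\notin S_0$ and every $\beta$ with support $S_j$,
\[
\liminf_{\sigma\to0}\PP\big(\text{the CPE recovers }S_j\text{ and }\|\hat\beta-\bo\|_\infty\le\theta\sigma\big)\ge\eta .
\]
Then
\begin{equation}\label{floor1}
\epsilon\ge2\eta N\,Q(\theta).
\end{equation}
If $f$ and $g$ do not depend on $\sigma$, then for every $m\ge1$,
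\begin{equation}\label{floor2}
\epsilon\ge2\eta N\,m^{-(n-k)}\,Q(\theta/m).
\end{equation}
\end{thm}
\begin{proof}
We prove both bounds together, taking $m=1$ if $f$ or $g$ depends on $\sigma$. Fix $\tau>0$, and let $\pi(v)\propto e^{-\|v\|_2}$ be a density on $U_{S_0}$. Apply Lemma \ref{lem:pack} with $L=\tau/\sigma$ to the family consisting of $S_0$ and the $N$ sets $S_j$. Use the same density
\[
\Phi(x)=\pi(P_{S_0}x)\,\varphi_\tau(P_{S_0}^\perp x)
\]
for all of them, so that the right side of (\ref{pack}) equals one.

For $S_0$ take $R_{S_0}=\{\rho:\|X_{S_0}\rho\|_2\le\sigma/\sqrt\tau\}$. If $v\in U_{S_0}$, $u\in U_{S_0}^\perp$ and $\rho\in R_{S_0}$, then
\[
L^{n-k+1}\Phi\big(E_{S_0}(v+u,\rho)\big)\ge e^{-\sqrt\tau}\pi(v)\varphi_\sigma(u).
\]
By Lemma \ref{lem:fatou}, the lower limit of this term of (\ref{pack}) is at least $e^{-\sqrt\tau}a(\tau)$, where
\[
a(\tau)=\int\pi(v)\liminf_{\sigma\to0}\PP(v+w\in A_{S_0})\,dv .
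\]
Condition A1) and Fatou's lemma give $\liminf_{\tau\to0}a(\tau)\ge1-\epsilon$.

For $S_j$ take $R_{S_j}=\{\rho:\|\rho\|_\infty\le\theta\sigma/m\}$, and let $e$ be the unit vector along $P_{S_0}^\perp X_j$. Write $y=v+te+u$ with $v\in U_{S_0}$ and $u\in U_{S_j}^\perp$. For $\rho\in R_{S_j}$, the vector $(L-1)X_{S_j}\rho$ has norm at most $k\theta\tau$, and its component along $e$ has magnitude at most $\theta\tau/m$. On $U_{S_j}^\perp$ we have $\varphi_\sigma\ge m^{-(n-k)}\varphi_{\sigma/m}$. Hence
\[
L^{n-k}\Phi\big(E_{S_j}(y,\rho)\big)\ge \exp(-k\theta\tau)\,m^{-(n-k)}\,\pi(v)\,\varphi_\tau(|t|+\theta\tau/m)\,\varphi_{\sigma/m}(u).
\]
The weight $\pi(v)\varphi_\tau(|t|+\theta\tau/m)$ has integral $2Q(\theta/m)$ over $U_{S_j}$. The program is the same at noise levels $\sigma$ and $\sigma/m$, so the event in A2) at level $\sigma/m$ implies $y\in A_{S_j}$. Apply Lemma \ref{lem:fatou} at that level and add the $N+1$ terms:
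\[
e^{-\sqrt\tau}a(\tau)+2\eta N\exp(-k\theta\tau)\,m^{-(n-k)}Q(\theta/m)\le1 .
\]
Letting $\tau\to0$ completes the proof.
\end{proof}

\begin{cor}\label{cor:inf}
With $X$, $S_0$ and $S_j$ as in Theorem \ref{thm:unknown}, suppose that a CPE is HSC at all signals whose support is one of these sets. Then, over these signals,
\[
\sup_\beta\ \limsup_{\sigma\to0}\ MSE/\sigma^2=\infty .
\]
\end{cor}
\begin{proof}
Otherwise $\limsup_{\sigma\to0}\EE\|\hat\beta-\bo\|_2^2/\sigma^2$ is bounded uniformly in $\beta$. Markov's inequality then gives A1) with $\epsilon=0$, and A2) with $\eta=1/2$ and a finite $\theta$. This contradicts (\ref{floor1}).
\end{proof}

Taking $k=2$ shows that the two conclusions of Lemma \ref{lem:tf} are already out of reach for a CPE on signals with one or two nonzero entries.

\begin{remark}
Both bounds are sharp for $X=I_n$ as $\theta\to\infty$. LASSO with threshold $\theta\sigma$ satisfies A1) and A2) with $\epsilon=2NQ(\theta)$ and $\eta=(1-2Q(\theta))^{N-1}\to1$. So the constant in (\ref{floor1}) is exact.

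With $m=\theta\ge1$, (\ref{floor2}) gives a floor of order $\theta^{-(n-k)}$. To attain this order, take square root LASSO with $k\lambda^2<1$ and $c=\lambda/\sqrt{1-k\lambda^2}>1$. Comparing its objective at $\hat\beta$ and at $\beta$ gives $\|\hat\beta-\beta\|_2\le2\|w\|_2/(1-\lambda\sqrt k)$, which is the boundedness required in A1). On $S_j$, Lemma \ref{lem:sq} applies with $\Lambda=c\|P_{S_j}^\perp w\|_2$. Hence A2) holds with $\eta=1/2$ and $\theta$ equal to $c$ times the median of a $\chi_{n-k}$ variable. On $S_0$, the condition $|X_j^Tr|<\Lambda$ of the lemma rearranges to $|w_j|<c\|P_{S_j}^\perp w\|_2$. The floor is therefore at most $N\,\PP(\chi_{n-k}\le|Z|/c)=O(\theta^{-(n-k)})$, with $Z$ and $\chi_{n-k}$ independent.
\end{remark}

\section{Solving P1 and P2 Separately}
\subsection{A tuning free convex program that is high SNR consistent.}
A scaling argument shows that square root LASSO and SPICE have error floors. Let $f$ be a norm and $g$ a weighted $l_1$ norm, both independent of $\sigma$, and suppose that the CPE is HSC at some signal with support $J$. For some sign vector $a$ with support $J$, the set $K$ of observations having a minimizer of sign $a$ then has positive measure. Optimality depends on $b$ only through its sign and on $r$ only through its direction. So $K$ is a cone, and $K+X\beta\subseteq K$ whenever the nonzero entries of $\beta$ have the signs in $a$. If such a $\beta$ has support strictly inside $J$, then $PE\ge\PP(w/\sigma\in K)$, a positive constant independent of $\sigma$.

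A loss that is not homogeneous escapes this argument. Let $X$ have rank $n<p$ and let $0<\gamma<1$. Take $g(b)=\|b\|_1$ and
\begin{equation}\label{loss}
f(r)=\min_{Xc=r,\ s\ge0}\Big\{\sum_{j=1}^p\phi_s(c_j)-\gamma\big(p-n+\tfrac12\big)s\Big\},\qquad
\phi_s(t)=(1-\gamma)|t|+\gamma\sqrt{t^2+s^2}+\frac{t^2}2 .
\end{equation}
The expression in braces is jointly convex and is at least $\|c\|_2^2/2+\gamma s/2$. Hence the minimum is attained, $f$ is finite and convex, and (\ref{cpe}) is a second order cone program. The variable $s$ is a concomitant scale in the sense of Huber \cite{huber}. The split into a sparse part $b$ and a dense part $c$ resembles the lava estimator \cite{lava}.

Define the margin
\[
\kappa(\beta)=\min\big\{\|h_{\I^C}\|_1+\sign(\beta_\I)^Th_\I:\ Xh=0,\ \|h\|_1=1\big\}.
\]
It is positive exactly when $\beta$ is the unique solution of $Xb=X\beta$ with minimum $l_1$ norm. Tardivel and Bogdan \cite{tardivel} show that this identifiability condition governs sign recovery by LASSO followed by a suitable threshold. Here the threshold is generated by the convex program itself.

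\begin{thm}\label{thm:hsc}
The tuning free CPE given by (\ref{loss}) is HSC at every $\beta$ with $k_0<n$ and $\kappa(\beta)>\gamma$. At these signals $\|\hat\beta-\beta\|_2/\sigma^{2/3}$ is bounded in probability as $\sigma\to0$.
\end{thm}
\begin{proof}
Every element of $\mathcal M(y)$ extends to a joint minimizer $(b,c,s)$, and joint minimizers exist by coercivity. Fix one and put $v=b+c$, so that $Xv=y$.

\emph{Step 1: $b$ is a soft thresholding of $v$.} Given $v$ and $s$, the entry $c_j$ minimizes $|v_j-t|+\phi_s(t)$. So $c_j$ is $v_j$ clipped to $[-T(s),T(s)]$, where $T(0)=0$ and, for $s>0$, $T=T(s)>0$ solves $\phi_s'(T)=1$. This equation is
\[
T=\gamma\Big(1-\frac{T}{\sqrt{T^2+s^2}}\Big).
\]
Its right side is at most $\gamma s^2/(2T^2)$, so $T(s)\le s^{2/3}$. The equation then gives $T/\sqrt{T^2+s^2}\to1$ as $s\to0$. Thus $T(s)\to0$ and $T(s)/s\to\infty$.

\emph{Step 2: upper bounds on $s$ and $v-\beta$.} Let $e$ be the minimum $l_2$ norm solution of $Xe=w$, and write $v=\beta+e+h$ with $Xh=0$. The feasible point $(\beta+e,0,0)$ has objective at most $\|\beta\|_1+\|e\|_1$. Now use $|b_j|+\phi_s(c_j)\ge|v_j|$ for $j\in\I$, and $|b_j|+\phi_s(c_j)\ge(1-\gamma)|v_j|+\gamma s$ for $j\notin\I$. The objective at $(b,c,s)$ is at least
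\[
\|v_\I\|_1+(1-\gamma)\|v_{\I^C}\|_1+\gamma\big(n-k_0-\tfrac12\big)s\ \ge\ \|\beta\|_1-\|e\|_1+(\kappa(\beta)-\gamma)\|h\|_1+\gamma s/2 .
\]
Hence $(\kappa(\beta)-\gamma)\|h\|_1+\gamma s/2\le2\|e\|_1$. Both $s$ and $\|v-\beta\|_1$ are therefore $O(\|w\|_2)$.

\emph{Step 3: a lower bound on $s$.} Keep $v$ fixed, and let $W(s')$ be the objective at scale $s'$, minimized over $c$ with $b=v-c$. The function $W$ is continuous on $[0,\infty)$ and is minimized at $s$. For $s'>0$, Danskin's theorem and Step 1 give
\[
\frac{W'(s')}{\gamma}=\sum_{j=1}^p\frac{s'}{\sqrt{\min(|v_j|,T(s'))^2+s'^2}}-\big(p-n+\tfrac12\big).
\]
Let $\nu$ be the $n$th largest value of $|v_j|$, and choose $s_0>0$ with $T(s')>2ns'$ on $(0,s_0)$. If $0<s'<\min(s_0,\nu/(2n))$, then $n$ of the summands are below $1/(2n)$ and the others are at most one. So $W'(s')<0$, and we conclude that $s\ge\min(s_0,\nu/(2n))$.

Since $y=Xv$, the vector $y$ is within distance $p\nu$ of the span of some $n-1$ columns. Each such span lies in a hyperplane. The probability that $y$ is within $t\sigma$ of any of these spans is thus at most $\binom p{n-1}t$. Outside this event, every joint minimizer has $\nu\ge t\sigma/p$.

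\emph{Step 4: conclusion.} Given $\delta>0$, Steps 2 and 3 provide $c_1,c_2>0$ with the following property. For small $\sigma$, with probability at least $1-\delta$, every joint minimizer satisfies
\[
c_1\sigma\le s\le c_2\sigma,\qquad\|v-\beta\|_\infty\le c_2\sigma .
\]
By Step 1, for small $\sigma$ we then have $c_2\sigma<T(s)\le(c_2\sigma)^{2/3}$. Soft thresholding at $T(s)$ removes exactly the entries outside $\I$, and leaves an error of order at most $\sigma^{2/3}$.
\end{proof}

\begin{remark}
The margin depends on $\beta$ only through its sign pattern. Hence every $\gamma$ below a positive constant determined by $X$ works for all identifiable signals with $k_0<n$ simultaneously. Under ERC, every $h$ with $Xh=0$ satisfies $\|h_\I\|_1\le erc\,\|h_{\I^C}\|_1$, so $\kappa(\beta)\ge(1-erc)/(1+erc)>0$. The support guarantee of TF-OMP therefore does extend to a convex program. By Corollary \ref{cor:inf}, its MSE guarantee cannot come with it.
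\end{remark}

\subsection{One false discovery removes the bias.}
\begin{thm}\label{thm:one}
Let $X=I_p$ and $1\le k\le p-2$. There is a CPE, depending on $k$ and $\sigma$, with the following property at every $\beta$ with $|\I|=k$ and $p\notin\I$. As $\sigma\to0$, it recovers $\I\cup\{p\}$ with probability tending to one, and $MSE/\sigma^2\to k+1$.
\end{thm}
\begin{proof}
Label the $k$-subsets $S$ of $[p-1]$ by distinct positive integers $c_S$. Put $H=\sigma^{-1/2}$, $\zeta=\sigma^{9/8}$ and $\delta=\sigma^{7/8}$. Take the convex penalty
\[
g(b)=\|b\|_1+\max_S\big(\|b_S\|_1+Hc_Sb_p\big).
\]
Let $f=H\zeta c_S^2/2$ on $B_S=\{r:r_S=0,\ r_p=\zeta c_S,\ \|r\|_\infty\le\delta\}$, and let $f=+\infty$ outside these sets. For small $\sigma$ they are nonempty, compact and disjoint, so $f$ is lower semicontinuous and minimizers exist.

Suppose that $\|w\|_\infty\le\delta$. Every $b$ with finite objective has $\|b-\beta\|_\infty\le2\delta$. Since $H\delta\to0$, the maximum in $g$ is attained at $\I$ once $\sigma$ is small. If $y-b\in B_S$, then $b_p=w_p-\zeta c_S$ and
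\[
F(y,b)=\|b\|_1+\|b_\I\|_1+\tfrac12H\zeta(c_S-c_\I)^2+\big(Hc_\I w_p-\tfrac12H\zeta c_\I^2\big).
\]
The first two terms sum to $2\|\beta\|_1+O(\delta)$, and the last bracket depends on neither $b$ nor $S$. Since $H\zeta/\delta\to\infty$, every minimizer has $S=\I$. This fixes $b_\I=y_\I$ and $b_p=w_p-\zeta c_\I$, and the $l_1$ term sets the other entries to zero. The squared error is $\|w_\I\|_2^2+(w_p-\zeta c_\I)^2$, where $\zeta=o(\sigma)$.

The event $\|w\|_\infty>\delta$ has probability smaller than every power of $\sigma$, and $\|\hat\beta-y\|_\infty\le\delta$ always holds. So this event contributes $o(\sigma^2)$ to the MSE.
\end{proof}

By Remark \ref{rem:subset}, Theorem \ref{thm:known} applies to the same class of signals. For large $p-k$, exact recovery on this class costs a squared error of about $2k\sigma^2\log(p-k)$, while recovery with one extra index costs $(k+1)\sigma^2$. The extra coordinate lets the penalty pass the label of the support to the loss, through the slope $Hc_\I$.

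\section{Conclusion and Future Research}
The high SNR consistency of TF-OMP can be reproduced by a tuning free convex program, even beyond ERC. Its combination of consistency and oracle accuracy cannot be reproduced by any convex penalty with any loss. On incoherent designs the price in squared error is a factor of $(2+o(1))\log p$ when the sparsity is known. When it is unknown, exact consistency makes the worst case price unbounded.

Our bounds concern global minimizers of (\ref{cpe}). They do not apply to nonconvex penalties, data dependent weights or least squares refitting. They show that a debiasing stage such as refitting cannot be absorbed into the loss. The loss in Theorem \ref{thm:one} is nonconvex and uses $\sigma$. We do not know whether a convex loss, or a tuning free one, can approach the oracle MSE when a few false discoveries are allowed.

\end{document}
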